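# Learning High Dimensional Hawkes Networks under Rough Background Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Guan estimate a sparse nonstationary Hawkes network by fitting its transfer functions together with its background intensities, so their guarantees depend on how well the backgrounds can be fitted. We show that the network can be learned much more accurately than the backgrounds, and we determine the exact cost of nonstationarity. Consider $p$ nodes of in-degree at most $s$, observed for time $T$, with $d$-smooth transfer functions and backgrounds that are $\alpha$-Hölder in $t/T$. Under growth conditions on $p$ and $s$, the minimax squared error for the transfer functions of a node in the linear model is
$$s\{T^{-2d/(2d+1)}+T^{-1}\log p+T^{-4\alpha}\}.$$
A convex program attains this rate without estimating the backgrounds. For bounded in-degree, we also find the order of the weakest recoverable edge, allowing inhibition and an unknown nonlinear link.

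## 1 Introduction

Two neurons may fire together because one drives the other, or because both follow a common change in activity. A multivariate Hawkes process with time-varying backgrounds contains both mechanisms. Learning its network means telling them apart.

Cai, Zhang and Guan (2024), hereafter CZG, studied this problem in high dimensions; our numbering refers to their arXiv version. They expand the backgrounds and the transfer functions in about $m$ splines each and use a group lasso. For $s=o(T^{2/5})$ and $\log p=O(T^{1/5})$, their Theorem 3 bounds the squared error of the fitted intensity by a multiple of $s^2m^{-2d}+s\log p/T$. Here $d\ge2$ is the smoothness of both kinds of function. Their Theorem 4 deduces selection consistency under an irrepresentable condition.

This approach has two limitations. *First*, it reaches the network through the intensity. An $\alpha$-Hölder intensity cannot be estimated with squared error below $T^{-2\alpha/(2\alpha+1)}$, even for a Poisson process, so rough backgrounds slow down any argument of this kind. *Second*, it needs the intensity to be nearly linear in the past, which fails under strong inhibition or saturation.

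Most other high dimensional theory takes the backgrounds to be constant in time (Hansen et al., 2015; Chen et al., 2017). In that setting, Linkerhägner et al. (2026) show that time of order $\log p$ is necessary and sufficient for sparse, weakly coupled networks. Baars et al. (2026) develop the approach of CZG for graphon models and remove the bound on the intensity. The closest nonstationary result is that of Mossel and Sridhar (2026). They recover the undirected graph of a linear excitatory network of bounded degree in time $\log^{100}p$. They allow rapidly varying backgrounds and time-dependent kernels, but every edge must make the intensity jump by a fixed amount at lag zero. Confounding by common backgrounds is also studied by Chen et al. (2023) and Jung and Lee (2026). To our knowledge, the effect of background roughness on the optimal accuracy of network learning has not been determined.

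We measure roughness by one number $D$, defined in (2), and prove the following.

1. (Non-asymptotic error bound.) A convex estimator of the transfer functions has squared error of order $s\{(m+\log pT)/T+D^2\}$, plus an approximation error. No approximation of the backgrounds is involved, and they may be discontinuous.
2. (Network recovery.) For bounded $s$, all edges of strength above a multiple of $D+\{\log(pT)/T\}^{1/2}$ are found, and no false edge is reported. The link is unknown, no irrepresentable or covariance condition is used, and $\log p$ may be proportional to $T$.
3. (Lower bounds.) Both rates are optimal. In particular, $\alpha\ge d/(4d+2)$ suffices for the rate of the stationary problem. For $d=2$ and $\alpha=1/5$, the backgrounds cost $T^{-4/5}$ per edge, although they can themselves be estimated only at rate $T^{-2/7}$.

Several ideas come from elsewhere. Differences serve as instruments in dynamic panel models (Arellano and Bover, 1995). The exponent $4\alpha$, and its proof by moment matching, appear in variance estimation with a rough mean (Wang et al., 2008). Estimation through monotone variational inequalities follows Juditsky and Nemirovski (2019), and the search over candidate neighborhoods follows Bresler et al. (2008). The first two terms of our rate are those of sparse additive regression (Raskutti et al., 2012).

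Section 2 gives the model, Section 3 the estimators and Section 4 the results. Section 5 discusses their limits. The proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Notation

The memory length is the unit of time, $T\ge4$ is an integer, $p\ge2$, and $x=\log(pT)$. Functions given on $[0,T]$ are extended by zero. Write $\langle g_1,g_2\rangle_T=T^{-1}\int_0^Tg_1g_2$, with norm $\|\cdot\|_T$, and
$$\nabla g(t)=g(t)-g(t-1).$$
For $f=(f_1,\dots,f_p)$, put $\|f\|^2=\sum_k\|f_k\|_2^2$ and $|f|_1=\sum_k\|f_k\|_2$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the constants in the assumptions and on the spline order.

### 2.2 The multivariate Hawkes process model

The process $\mathbf N=(N_j)_{j\in[p]}$ starts from an empty past and is observed on $[0,T]$. For functions $f_k$ vanishing outside $(0,1]$, let $X_f(t)=\sum_k\int f_k(t-u)\,dN_k(u)$. The intensities are
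$$\lambda_j(t)=h\{\psi_j(t)\},\qquad \psi_j(t)=\nu_j(t)+X_{\omega_j}(t),\tag{1}$$
with deterministic measurable backgrounds $\nu_j$ and signed transfer functions $\omega_j=(\omega_{j,k})_{k\in[p]}$. Let $\mathcal E_j=\{k:\omega_{j,k}\ne0\}$, and let $s\ge1$ bound every $|\mathcal E_j|$. Write
$$\bar\lambda_j=\mathbb E\lambda_j,\quad dM_j=dN_j-\lambda_jdt,\quad \bar X_f=\mathbb EX_f,\quad \tilde X_f=X_f-\bar X_f.$$
Define matrices by $\Omega_{jk}=\|\omega_{j,k}\|_1$ and $W_{jk}=\|\omega_{j,k}\|_\infty$.

**Assumption 1.** The link $h:\mathbb R\to[0,\infty)$ is 1-Lipschitz. The functions $|\nu_j|$, $h(\nu_j)$ and $|\omega_{j,k}|$ are at most $B$, and $\|\Omega\|_\infty\le\rho$ for some $\rho\in(0,1)$.

The roughness of the backgrounds is
$$D=\max_j\frac1T\iint_{0\le t'\le t-1,\ t\le T}\frac{\{\nu_j(t)-\nu_j(t')\}^2}{(t-t')^2}\,dt'\,dt.\tag{2}$$
Suppose, for example, that
$$|\nu_j(t)-\nu_j(t')|\le L(|t-t'|/T)^\alpha,\qquad 0<\alpha\le1.\tag{3}$$
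Then $D=O(T^{-2\alpha})$ for $\alpha<1/2$, and $D=O(T^{-1}\log T)$ otherwise. Backgrounds of total variation at most $v$ have $D\le2Bv\,T^{-1}\log T$, wherever their jumps lie.

## 3 Estimation

### 3.1 Transfer functions

Let $\mathcal S_m$ be the splines of a fixed order on $m$ equal subintervals of $(0,1]$, with the $L^2$ inner product. For $f\in\mathcal S_m^p$, define $U_j(f)\in\mathcal S_m^p$ by
$$\langle U_j(f),g\rangle=\frac1T\int_0^T\nabla X_g(t)\{dN_j(t)-X_f(t)dt\},\qquad g\in\mathcal S_m^p.$$
The residual in braces still contains the background. However, the instrument $\nabla X_g$ is predictable and nearly orthogonal to it. Our estimator is
$$\hat\omega_j\in\arg\min\Big\{\eta|f|_1-\langle U_j(f),f\rangle:\ f\in\mathcal S_m^p,\ \max_k\|U_j(f)_k\|_2\le\eta\Big\}.\tag{4}$$
This program is convex, because $U_j$ is affine and
$$\langle\nabla X_f,X_f\rangle_T=\tfrac12\|\nabla X_f\|_T^2+\frac1{2T}\int_{T-1}^TX_f^2\,dt\ge0.\tag{5}$$

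### 3.2 Edges under an unknown link

Here we compare activity just after an isolated event with activity in the quiet periods that follow. Take $A\subset[p]$, $k\in A$, and a dyadic interval $J\subset(0,1]$ with $|J|\ge x/T$. Define two processes, which are zero except in the following cases:

- $Q(t)=1$ if the nodes of $A$ have no event in $[t-1,t)$.
- $I(t)=1/|J|$ if they have exactly one event there, and it is an event of node $k$ at a time $u$ with $t-u\in J$.

Let $V(0)=0$ and
$$\frac{dV}{dt}=Z:=I(1-V)-QV,\qquad S_j(A,k,J)=\frac{|J|^{1/2}}T\int_0^TZ\,dN_j.\tag{6}$$
Since $0\le V\le1$, the positive and negative weights in $Z$ cancel over every time interval, up to an error of one.

Call a set $\mathcal C$ with $|\mathcal C|\le s$ *accepted* if $|S_j(A,k,J)|\le\zeta$ for all $A\supset\mathcal C$ with $|A|\le2s$, all $k\in A\setminus\mathcal C$ and all $J$. Let $\hat{\mathcal E}_j$ be the intersection of the accepted sets, or the empty set if there are none. This rule does not use $h$, and it takes polynomial time for fixed $s$.

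## 4 Theoretical Properties

### 4.1 Concentration inequalities

The analysis of (4) needs one more condition.

**Assumption 2.** We have $\|\Omega\|_2\le\rho$ and $\bar\lambda_k(t)\ge\kappa>0$. In addition, at least one of the following holds.

(a) $\|W\|_2\le B$ and $\|W\|_\infty\le B$.

(b) $\lambda_j\le B$ for all $j$, and $\operatorname{Var}(\sum_k\int\varphi_kdN_k)\ge\kappa\|\varphi\|^2$ for all bounded $\varphi$ on $[0,T]$.

Assumptions 1–4 of CZG imply this condition in form (b). Form (a) allows unbounded intensities and makes no assumption on covariances.

Let $\omega_j^\circ$ be the orthogonal projection of $\omega_j$ on $\mathcal S_m^p$, and put
$$e_j=\omega_j-\omega_j^\circ,\qquad \varepsilon=(x/T)^{1/2}+x^3/T+D.$$

**Proposition 1.** Suppose that Assumptions 1–2 hold and $mx^2(m+x)\le T$. With probability at least $1-(pT)^{-2}$, for all $j\in[p]$ and $f\in\mathcal S_m^p$,
$$\Big|\frac1T\int_0^T\nabla X_f\,(dM_j+\nu_jdt)\Big|\le C\Big\{\sqrt{\frac{m+x}T}+D\Big\}|f|_1,\tag{7}$$
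$$\|\nabla X_f\|_T^2\ge c\|f\|^2-C\varepsilon|f|_1^2,\tag{8}$$
$$\|\tilde X_f\|_T^2\le C\|f\|^2+C\varepsilon|f|_1^2,\qquad\|X_{e_j}\|_T^2\le C(1+s\varepsilon)\|e_j\|^2.\tag{9}$$

The important feature of (7) is that it contains $D$ rather than $\sqrt D$. The mean of $X_f$ is no rougher than the backgrounds, so the bias is a product of two small factors.

### 4.2 Non-asymptotic error bound

Define the approximation error $R_j$ by $R_j^2=\|e_j\|^2+\|\lambda_j-\psi_j\|_T^2$. The second term vanishes for a linear process. For a nonlinear link, it plays the role of Assumption 5 of CZG.

**Theorem 1.** Under Assumptions 1–2, there are constants $c_0,C_1,C_2$ with the following property. Suppose that $s\varepsilon\le c_0$ and $mx^2(m+x)\le T$. With probability at least $1-(pT)^{-2}$, for every $j$ and every
$$\eta\ge C_1\Big\{\sqrt{\frac{m+x}T}+D\Big\}+\frac{R_j}{\sqrt s},\tag{10}$$
program (4) has a solution, and every solution satisfies
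$$\sum_{k=1}^p\|\hat\omega_{j,k}-\omega_{j,k}\|_2^2\le C_2s\eta^2.$$

With equality in (10), the error is of order
$$R_j^2+s\,\frac{m+\log(pT)}T+sD^2.$$
The conditions hold throughout the range $s=o(T^{2/5})$, $\log p=O(T^{1/5})$ of CZG, provided $m=O(T^{1/4})$ and $sD\to0$. The backgrounds do not affect the rate as long as $D^2\le(m+x)/T$. For instance, each node may have $\sqrt{T/\log T}$ jumps at unknown times.

The intensity can be recovered afterwards. Suppose that the functions $\nu_j(T\,\cdot)$ lie in a fixed Hölder ball of any order $\alpha>0$. Let $P$ be the orthogonal projection on piecewise polynomials of degree $\lfloor\alpha\rfloor$ over $m_0$ equal cells of $[0,T]$. It acts on measures by integrating an orthonormal basis against them. Set $\hat\lambda_j=X_{\hat\omega_j}+P(dN_j-X_{\hat\omega_j}dt)$.

**Corollary 1.** Under the conditions of Theorem 1, as $T\to\infty$,
$$\|\hat\lambda_j-\lambda_j\|_T^2=O_p\big\{s\eta^2(1+s\,m_0^{-2\min(\alpha,1)})+m_0/T+m_0^{-2\alpha}\big\}.$$

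For a linear process with $\alpha=d=2$, $m_0\asymp m\asymp T^{1/5}$ and $s=o(T^{2/5})$, this is $s(T^{-4/5}+\log p/T)$. The bound of CZG has $s^2T^{-4/5}$ in the first term. Their bound, as printed, also has no term that increases with the number of basis functions. Such a term is necessary: with no edges and constant backgrounds, the unpenalized background fit already has error of order $m_0/T$. We use none of their results in our proofs.

### 4.3 Network structure recovery

By Theorem 1, thresholding $\|\hat\omega_{j,k}\|_2$ at $(C_2s)^{1/2}\eta$ recovers the network if every edge has norm greater than twice that level. This needs no irrepresentable condition and allows $s$ to grow. For bounded $s$, the rule of Section 3.2 also removes Assumption 2, approximate linearity, and smoothness of the transfer functions.

**Assumption 3.** For all $j$ and $t$, we have $\lambda_j(t)\le B$, $h\{\nu_j(t)\}\ge\kappa>0$, and
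$$\frac{h\{\nu_j(t)+y\}-h\{\nu_j(t)\}}y\ge\kappa\qquad\text{for }0<|y|\le B.$$

This covers sigmoid links. It also covers rectified links with a cap, when the backgrounds stay away from zero and from the cap. Inhibition may silence a node completely.

We measure the strength of an edge by
$$\beta(\omega)=\sup\{a|J|^{1/2}:\ a\ge0,\ J\subset(0,1]\text{ an interval},\ \omega\ge a\text{ on }J\text{ or }\omega\le-a\text{ on }J\}.$$
For multiples of a fixed continuous shape, $\beta(\omega)$ is proportional to $\|\omega\|_2$.

**Theorem 2.** Under Assumptions 1 and 3, there are constants $C_3,C_4$, depending only on $(B,\rho,\kappa,s)$, with the following property. Suppose that $T\ge C_3x$ and $\zeta\ge C_3\{(x/T)^{1/2}+D\}$. With probability at least $1-(pT)^{-2}$,
$$\{k:\beta(\omega_{j,k})>C_4\zeta\}\subset\hat{\mathcal E}_j\subset\mathcal E_j\qquad\text{for all }j.$$

Recovery is therefore exact when every edge has strength above $C_4\zeta$. Weaker edges do not cause false discoveries.

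### 4.4 Lower bounds

The next result shows that the term $D$ cannot be improved. Fix a nonzero $C^\infty$ function $\phi\ge0$ with support in $(0,1)$.

**Theorem 3.** Let $h\ge0$ be 1-Lipschitz with $h(y)=y$ on $[1/2,3/2]$, and fix $\gamma>0$. There is $c_1=c_1(\gamma,\phi)>0$ with the following property. If $s<p$, $s\delta^2\le T^{-\gamma}$ and $T$ is large, there are two priors on $(\nu_1,\dots,\nu_p)$ such that:

(i) Under both priors, each $\nu_j$ is $\delta$-Lipschitz, has oscillation at most $\delta$, and takes values in $[3/4,5/4]$. In particular, $D\le\delta^2$.

(ii) Let $\mathbb P_0$ be the law of $\mathbf N$ under the first prior with no edges. Let $\mathbb P_1$ be its law under the second prior when the only edges are $\omega_{1,k}=c_1\delta^2\phi$, $2\le k\le s+1$. Then $\|\mathbb P_0-\mathbb P_1\|_{TV}\to0$ as $T\to\infty$.

Let $\mathcal P$ be the following class of models. The link is $h(y)=\max(y,0)$, the in-degrees are at most $s$, and $\|W\|_2,\|W\|_\infty\le1/2$. The transfer functions are nonnegative and lie in a fixed Hölder ball of order $d\ge2$. The backgrounds take values in $[1/2,2]$ and satisfy (3).

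**Corollary 2.** Fix $\gamma>0$ and let $T\to\infty$.

(i) Suppose that $\log(p/s)\asymp\log(pT)=O(T^{1/5})$, $s=o(T^{2/5})$ and $s\le T^{2\alpha-\gamma}$. Put
$$r_T=s\{T^{-2d/(2d+1)}+T^{-1}\log p+T^{-4\alpha}\}.$$
Suitably tuned, (4) satisfies $\max_j\|\hat\omega_j-\omega_j\|^2\le Cr_T$ with probability tending to one, uniformly on $\mathcal P$. Every estimator has loss at least $cr_T$ with probability at least $1/3$ at some model in $\mathcal P$.

(ii) Suppose that $p\to\infty$, $\log p=o(T)$ and $\delta^2\le T^{-\gamma}$. Consider the models with $s=1$ and $D\le\delta^2$ that satisfy Assumptions 1 and 3 with $(B,\rho,\kappa)=(2,1/2,3/8)$, and whose edges all have strength at least $c\{\delta^2+(\log p/T)^{1/2}\}$. For $c$ small enough, every estimator of the network errs with probability at least $1/3$ at one of these models.

Here the constants may also depend on $\gamma$ and on the Hölder classes. When $\log p=O(T^{1/(2d+1)})$, part (i) shows that nonstationarity leaves the rate unchanged exactly when $\alpha\ge d/(4d+2)$. Part (ii) matches Theorem 2 when $\log T=O(\log p)$.

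## 5 Discussion

Background fluctuations of size $\delta$ on the time scale of the interactions can imitate edges of size $\delta^2$, and edges larger by a constant factor can be recovered. Some questions remain. Theorem 1 pays for nonlinearity through $R_j$. Theorem 2 does not, but it keeps the bounded intensities of CZG, and its constants and computing time grow exponentially with $s$. The lower bound is proved only for polynomially small roughness. Finally, the tuning parameters use the model constants and an upper bound on $D$, and we have not studied data-driven choices.

# Supplementary Materials

## A Proofs

### A1 Technical lemmas

We use the thinning construction of Brémaud and Massoulié (1996). Let $\Pi_1,\dots,\Pi_p$ be independent unit Poisson processes on $[0,T]\times[0,\infty)$, with filtration $(\mathcal F_t)$. Then $N_j$ keeps the atoms $(t,z)$ of $\Pi_j$ with $z\le\lambda_j(t)$. Two other processes are driven by the same atoms:

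- $\mathbf N^{l,u}$ has an event of node $l$ inserted at time $u$.
- $\mathbf N^u$ is silent until time $u$ and then uses the backgrounds $\nu_j(\cdot-u)$. On $[0,T]$ it has the law of $\mathbf N$ delayed by $u$.

Put $q_k^u(t)=\mathbb E|\lambda_k(t)-\lambda_k^u(t)|$ and $\bar D=D+x/T$. Let $\Gamma=\sum_{n\ge0}\Omega^n$, whose row sums are at most $1/(1-\rho)$. Define
$$(\mathcal K\varphi)_l(u)=\sum_k\int_0^1|\omega_{k,l}(v)|\varphi_k(u+v)\,dv,\qquad\|g\|_*^2=\frac1T\int_1^\infty\frac{\|g-g(\cdot-u)\|_2^2}{u^2}\,du.$$

We call a bound *very likely* if, for any fixed $K$, its constants can be chosen so that it fails with probability at most $(pT)^{-K}$. Polynomially many such bounds may be imposed together.

The first three lemmas are published results. The other three are proved in Section A8.

**Lemma S1** (Bernstein's inequality; van de Geer, 1995). Let the $H_l$ be predictable and let $b,v,y>0$. With probability at least $1-2e^{-y}$, the bounds $\sup_{l,t}|H_l(t)|\le b$ and $\sum_l\int H_l^2\lambda_ldt\le v$ imply
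$$\Big|\sum_l\int H_ldM_l\Big|\le\sqrt{2vy}+2by.$$

**Lemma S2** (Merlevède et al., 2011, Theorem 1). Let $y_1,\dots,y_T$ be centered, with $\mathbb P(|y_i|>t)\le Ce^{-c\sqrt t}$. Suppose that for each $i_0$ there is a copy $(y_i^\dagger)$ of the sequence, independent of $(y_i)_{i\le i_0}$, with $\mathbb E(y_i-y_i^\dagger)^2\le Ce^{-c(i-i_0)}$ for $i>i_0$. Then, for $z\ge C'$,
$$\mathbb P\Big(\Big|\sum_iy_i\Big|\ge z\Big)\le Te^{-z^{1/3}/C'}+2e^{-z^2/(C'T)},$$
where $C'$ depends only on $c$ and $C$.

This is their case $\gamma_1=1$, $\gamma_2=1/2$. The coupling bounds their $\tau$-coefficients and, by Cauchy–Schwarz, their variance parameter.

**Lemma S3** (Clark–Ocone formula; Last and Penrose, 2011). If $F=F(\mathbf N)$ is square integrable, then
$$F-\mathbb EF=\sum_l\int_0^TH_l\,dM_l,\qquad H_l(u)=\mathbb E\{F(\mathbf N^{l,u})-F(\mathbf N)\mid\mathcal F_{u-}\}.$$

This is the formula for the Poisson processes $\Pi_l$. Indeed, adding an atom $(u,z)$ to $\Pi_l$ gives $\mathbf N^{l,u}$ if $z\le\lambda_l(u)$, and changes nothing otherwise.

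**Lemma S4.** Under Assumption 1, $\bar\lambda_k\le B/(1-\rho)$ and the following hold.

(i) For $\varphi\ge0$,
$$\mathbb E\Big\{\sum_k\int\varphi_k\,|dN_k^{l,u}-dN_k|\ \Big|\ \mathcal F_{u-}\Big\}\le\sum_{n\ge0}(\mathcal K^n\varphi)_l(u),$$
where the term $n=0$ comes from the inserted event.

(ii) For each $t_0$ there is a copy $\mathbf N^\dagger$ of $\mathbf N$, independent of $\mathcal F_{t_0}$, with $\mathbb E|dN_k^\dagger(t)-dN_k(t)|\le C\rho^{t-t_0}dt$.

(iii) We have $T^{-1}\int_1^Tu^{-2}\|q_k^u\|_2^2\,du\le C\bar D$. Moreover, for $t\ge u$,
$$q_k^u(t)\le C\max_l\sup_{u\le t'\le T}|\nu_l(t')-\nu_l(t'-u)|+C\rho^{t-u}.$$

**Lemma S5.** (i) Let $\mathcal T$ be a convolution operator whose Fourier multiplier is at most $2\min(|\xi|,1)$ in modulus. Then
$$\Big|\int(\mathcal Tg_1)g_2\Big|\le CT\|g_1\|_*\|g_2\|_*,\qquad\|\mathcal Tg\|_2^2\le CT\|g\|_*^2.$$

(ii) Suppose that Assumption 1 holds. Let $g$ be a function on $[0,T]$ with $\|g\|_{L^2(i-1,i)}\le b$ for all $i$. If, for a nonempty set $A$,
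$$\|g-g(\cdot-u)\|_{L^2(0,T)}\le b\sum_{k\in A}\|q_k^u\|_2\qquad(1\le u\le T),$$
then $\|g\|_*\le Cb|A|\bar D^{1/2}$. Also, $\|\bar\lambda_k\|_*$, $\|\nu_j\|_*$ and $\|h(\nu_j)\|_*$ are at most $C\bar D^{1/2}$.

**Lemma S6.** Under Assumption 1, the counts $n_{k,i}=N_k((i-1,i])$ satisfy $\mathbb Ee^{cn_{k,i}}\le C$. If $x^3\le T$, then very likely $\max_in_{k,i}\le Cx$ and $\sum_in_{k,i}^3\le CT$ for all $k$.

### A2 Proof of Proposition 1

The hypothesis gives $x^3\le T$ and $m\le T$. Note also that $\bar D\le\varepsilon$.

**Step 1: means.** We have $\bar X_f=\sum_kf_k*\bar\lambda_k$. If $\|f_k\|_2\le1$, the operator $g\mapsto\nabla(f_k*g)$ satisfies the hypothesis of Lemma S5(i). If in addition $\int f_k=0$, so does $g\mapsto f_k*g$. Each $e_{j,k}$ has integral zero, because $\mathcal S_m$ contains the constants. Therefore
$$|\langle\nabla\bar X_f,\nu_j\rangle_T|\le C\bar D|f|_1,\quad\|\nabla\bar X_f\|_T^2\le C\bar D|f|_1^2,\quad\|\bar X_{e_j}\|_T^2\le Cs\bar D\|e_j\|^2.\tag{S1}$$

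**Step 2: proof of (7).** By (S1), it remains to bound $\int\nabla X_fdM_j$ and $\int\nabla\tilde X_f\,\nu_jdt$. By linearity, we may assume that $f$ has a single nonzero coordinate $f_k$, lying in a $1/2$-net of the unit sphere of $\mathcal S_m$. The net has at most $e^{Cm}$ points, so we apply Lemma S1 with $y=C(m+x)$.

For the first integral, $\|f_k\|_\infty\le C\sqrt m$ and $\|X_f\|_{L^2(i-1,i)}\le n_{k,i-1}+n_{k,i}$. Under either form of Assumption 2,
$$\lambda_j(t)\le B+\sum_la_{jl}N_l([t-1,t)),\qquad a_{jl}\ge0,\quad\sum_la_{jl}\le B.$$
On the event of Lemma S6, we obtain $|\nabla X_f|\le C\sqrt m\,x$ and, by Hölder's inequality, $\int_0^T(\nabla X_f)^2\lambda_jdt\le CT$. The first integral is thus at most
$$C\{\sqrt{T(m+x)}+\sqrt m\,x(m+x)\}\le C\sqrt{T(m+x)}.$$

The second integral equals $\int\varphi\,(dN_k-\bar\lambda_kdu)$ for a deterministic $\varphi$ with $|\varphi|\le2B$. By Lemmas S3 and S4(i), it equals $\sum_l\int H_ldM_l$ with $|H_l|\le2B\Gamma_{kl}$. Its predictable variation is at most $CT$ on the same event, so Lemma S1 gives the same bound. This proves (7).

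**Step 3: variances.** For $F=\sum_k\int\varphi_kdN_k$ with bounded $\varphi$, Lemmas S3 and S4(i) give
$$\operatorname{Var}F=\sum_l\int\mathbb E(\lambda_lH_l^2)\,du,\qquad|H_l-\varphi_l|\le\sum_{n\ge1}(\mathcal K^n|\varphi|)_l.$$
By Young's inequality, $\mathcal K$ has $L^2$ norm at most $\|\Omega\|_2\le\rho$. Hence $\operatorname{Var}X_f(t)\le C\|f\|^2$. We claim that
$$\operatorname{Var}\nabla X_f(t)\ge c\|f\|^2,\qquad2\le t\le T.\tag{S2}$$

Take $\varphi=f(t-\cdot)-f(t-1-\cdot)$. Under form (b) the claim is immediate. Under form (a), $|H_l|$ is at least the deterministic function
$$g_l=\Big(|\varphi_l|-\sum_{n\ge1}(\mathcal K^n|\varphi|)_l\Big)_+.$$
Restrict attention to $[t-1,t)$. There $\varphi=f(t-\cdot)$, and $\mathcal K^n|\varphi|$ depends only on the values of $\varphi$ on that interval. In the norm $\|g\|_w=\|e^{3B(\cdot-t)}g\|_{L^2(t-1,t)}$, Young's inequality bounds the norm of $\mathcal K$ by $\|W\|_2/(3B)\le1/3$. Since $|\varphi|\le g+\sum_{n\ge1}\mathcal K^n|\varphi|$,
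$$\|g\|\ge\|g\|_w\ge\tfrac12\|\varphi\|_w\ge\tfrac12e^{-3B}\|f\|.$$
As $\operatorname{Var}F\ge\kappa\|g\|^2$, (S2) follows.

**Step 4: quadratic statistics.** Let $\tilde N_k(du)=dN_k(u)-\bar\lambda_k(u)du$. For $\varphi$ supported in $[-2,2]$, let $Y_{kl}(\varphi)$ be
$$\frac1T\iint\varphi(u-u')\,\tilde N_k(du)\tilde N_l(du')$$
minus its expectation. Suppose that $|\varphi|\le1$, and split the integral according to the interval $(i-1,i]$ containing $\max(u,u')$.

The $i$th piece depends only on the events of $k$ and $l$ in $(i-3,i]$. If there are $n$ of them, it is at most $C(1+n)^2$ in absolute value, so Lemma S6 gives the tail condition of Lemma S2. Under the coupling of Lemma S4(ii) with $t_0=i_0$, the piece changes with probability at most $C\rho^{i-i_0}$. Cauchy–Schwarz then gives the coupling condition. Thus, for each fixed $\varphi$, very likely
$$|Y_{kl}(\varphi)|\le C\varepsilon\|\varphi\|_\infty.\tag{S3}$$
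On the event of Lemma S6, we also have $|Y_{kl}(\varphi)|\le C\|\varphi\|_\infty$ for all $\varphi$ simultaneously.

Now take unit vectors $f_k,f_l\in\mathcal S_m$, and put $b(z)=\int f_k(t)f_l(t+z)dt$. For $v\in\{0,1\}$,
$$\int_{\mathbb R}(f_k*\tilde N_k)(t)\,(f_l*\tilde N_l)(t-v)\,dt=\iint b(u-u'-v)\,\tilde N_k(du)\tilde N_l(du').$$
The function $b$ is supported in $[-1,1]$. There $b(z)=\sum_nb_ne^{i\pi nz}$, with $|b_n|=\frac12|\hat f_k(\pi n)||\hat f_l(\pi n)|$, where hats denote Fourier transforms. Parseval's identity gives $\sum_n|b_n|\le1$. A unit spline, extended by zero, has total variation at most $Cm$. Hence $|b_n|\le Cm^2/n^2$ and $\sum_{|n|>T^3}|b_n|\le C/T$.

Apply (S3) to the real and imaginary parts of $e^{i\pi n(z-v)}1\{|z-v|\le1\}$ for $|n|\le T^3$, and use the simultaneous bound on the remainder. This gives $|Y_{kl}\{b(\cdot-v)\}|\le C\varepsilon$ uniformly over unit splines. For the fixed pairs $(e_{j,k},e_{j,l})$, apply (S3) directly.

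Summing over $k$ and $l$, we find that $T^{-1}\int_{\mathbb R}\tilde X_f^2$ and $T^{-1}\int_{\mathbb R}(\nabla\tilde X_f)^2$ are within $C\varepsilon|f|_1^2$ of their means. This holds for all $f\in\mathcal S_m^p$ and for $f=e_j$. By Lemma S6, the part of each beyond time $T$ is at most $Cx^2|f|_1^2/T$. Combining these facts with Step 3 and (S1) proves (8) and (9). $\square$

### A3 Proof of Theorem 1

Work on the event of Proposition 1, with $c_0\le1$. Choose $C_1$ so that the right side of (7) is at most $\eta|f|_1/2$.

The objective in (4) is nonnegative on the feasible set. A point $f$ is feasible with objective zero exactly when $U_j(f)$ is a subgradient of $\eta|\cdot|_1$ at $f$, that is, when
$$\langle U_j(f),g-f\rangle\le\eta(|g|_1-|f|_1)\tag{S4}$$
for all $g\in\mathcal S_m^p$.

**Step 1: the error bound.** Suppose that $f$ satisfies (S4) for $g=\omega_j^\circ$. Put $\Delta=f-\omega_j^\circ$ and $r=\lambda_j-\psi_j+X_{e_j}$. By (9) and (10), $\|r\|_T^2\le CR_j^2\le Cs\eta^2$. Also
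$$dN_j-X_fdt=dM_j+(\nu_j+r-X_\Delta)\,dt.$$
Hence (S4), (5) and (7) give
$$\tfrac12\|\nabla X_\Delta\|_T^2\le\tfrac\eta2|\Delta|_1+\|\nabla X_\Delta\|_T\|r\|_T+\eta\big(|\Delta_{\mathcal E_j}|_1-|\Delta_{\mathcal E_j^c}|_1\big).$$
As in the usual lasso argument, this implies
$$\tfrac14\|\nabla X_\Delta\|_T^2+\tfrac\eta2|\Delta|_1\le Cs\eta^2+2\sqrt s\,\eta\|\Delta\|.$$
If $\|\Delta\|\ge\sqrt s\,\eta$, the right side is at most $C\sqrt s\,\eta\|\Delta\|$. Then $|\Delta|_1\le C\sqrt s\|\Delta\|$, and for small $c_0$, (8) gives $\|\nabla X_\Delta\|_T^2\ge c\|\Delta\|^2$. In either case,
$$\|\Delta\|\le C\sqrt s\,\eta,\qquad|\Delta|_1\le Cs\eta.\tag{S5}$$

**Step 2: existence.** Let $\mathcal B$ be a closed ball centered at $\omega_j^\circ$ whose radius exceeds the first bound in (S5). The map
$$f\mapsto\arg\min_{g\in\mathcal B}\big\{\tfrac12\|g-f-U_j(f)\|^2+\eta|g|_1\big\}$$
is continuous, so it has a fixed point by Brouwer's theorem. That point satisfies (S4) for all $g\in\mathcal B$. By Step 1 it is interior to $\mathcal B$, so convexity extends (S4) to all $g$.

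The minimum in (4) is therefore zero, and every minimizer satisfies (S4) and (S5). Finally, $\|\hat\omega_j-\omega_j\|^2=\|\Delta\|^2+\|e_j\|^2\le Cs\eta^2$. $\square$

### A4 Proof of Corollary 1

In the notation of Section A3,
$$\hat\lambda_j-\lambda_j=P\,dM_j-(1-P)(\nu_j+r-\tilde X_\Delta-\bar X_\Delta).$$
The martingale isometry gives $\mathbb E\|P\,dM_j\|_T^2\le Cm_0/T$, and Taylor's theorem gives $\|(1-P)\nu_j\|_T^2\le Cm_0^{-2\alpha}$. By (9) and (S5), $\|r\|_T^2+\|\tilde X_\Delta\|_T^2\le Cs\eta^2$.

Put $\alpha'=\min(\alpha,1)$. For $t'<t$, Lemma S4(iii) with $u=t-t'$ gives
$$|\bar X_\Delta(t)-\bar X_\Delta(t')|\le C|\Delta|_1\big[\{(t-t')/T\}^{\alpha'}+\rho^{t'}\big].$$
Comparing $\bar X_\Delta$ with its value at the right end of each cell, we get $\|(1-P)\bar X_\Delta\|_T^2\le Cs^2\eta^2(m_0^{-2\alpha'}+1/T)$. Since $s\le T$, the result follows. $\square$

### A5 Proof of Theorem 2

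Constants in this proof may depend on $s$. Fix $j$, a set $A\supset\mathcal E_j$ with $|A|\le2s$, a node $k\in A$ and an interval $J$. There are polynomially many such choices. Put $\mu=1/|J|\le T/x$ and $g=h(\nu_j)$. Then
$$\int_0^TZ\,dN_j=\int_0^TZ\,dM_j+F+\int_0^TZ(\lambda_j-g)\,dt,\qquad F=\int_0^TZg\,dt.\tag{S6}$$

If $t_1<t_2<t_3$ lie in a unit interval, the window $[t_2-1,t_2)$ is covered by the windows of $t_1$ and $t_3$. So at most two events can be sole occupants of the window during a unit interval. Each contributes at most one to $\int I$. On every unit interval, therefore,
$$\int I\le2,\qquad\int|Z|\le3,\qquad\int Z^2\le3\mu.$$
Since $|Z|\le\mu$, Lemma S1 shows that very likely $|\int Z\,dM_j|\le C\sqrt{\mu Tx}$.

**Step 1: stability of the weights.** Let $\mathbf N^\dagger$ be another adapted process, and mark its weights by daggers. Let $\chi_i$ indicate that the two processes differ on $A$ during $[i-2,i]$, and put
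$$\Theta_n=\sum_{i\le n}\chi_i\exp\Big(-\int_i^{\max(i,n-1)}Q\,dt\Big).$$
The derivative of $V-V^\dagger$ is
$$Z-Z^\dagger=-(I+Q)(V-V^\dagger)+(I-I^\dagger)(1-V^\dagger)-(Q-Q^\dagger)V^\dagger.$$
Solving this linear equation gives $|V-V^\dagger|\le5\Theta_n$ on $(n-1,n]$. Substituting back,
$$\|Z-Z^\dagger\|_{L^1(n-1,n)}\le C\Theta_n,\qquad\|Z-Z^\dagger\|_{L^2(n-1,n)}\le C\sqrt\mu\,\Theta_n.\tag{S7}$$

Suppose that the $\Pi_l$, $l\in A$, have no atom of height at most $B$ during an interval of length two. Then $Q=1$ on its second half. These events are independent over disjoint intervals and have probability at least $e^{-4sB}$. Hence
$$\mathbb E\Big\{\exp\Big(-\int_i^tQ\Big)\Bigm|\mathcal F_i\Big\}\le Ce^{-c(t-i)}.\tag{S8}$$
Since $\chi_i$ is $\mathcal F_i$-measurable, $\mathbb E\Theta_n\le C\sum_{i\le n}e^{-c(n-i)}\mathbb E\chi_i$.

**Step 2: the mean of $F$.** Let $G=\mathbb E(V+Z)$ on $[0,T]$, and take $\mathbf N^\dagger=\mathbf N^u$. Then $\mathbb E(V^\dagger+Z^\dagger)=G(\cdot-u)$ and $\mathbb E\chi_i\le\sum_{l\in A}\int_{i-2}^iq_l^u$. Step 1 and Young's inequality give
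$$\|G-G(\cdot-u)\|_{L^2(0,T)}\le C\sqrt\mu\sum_{l\in A}\|q_l^u\|_2.$$
Also $\|G\|_{L^2(i-1,i)}\le C\sqrt\mu$. So Lemma S5(ii) yields $\|G\|_*\le C(\mu\bar D)^{1/2}$.

Because $dV/dt=Z$ and $V(0)=0$,
$$\mathbb EZ(t)=G(t)-\int_0^\infty e^{-v}G(t-v)\,dv,\qquad0\le t\le T.$$
This operator has multiplier $i\xi/(1+i\xi)$. Lemma S5(i) therefore gives $|\mathbb EF|\le CT\sqrt\mu\,\bar D$.

**Step 3: the fluctuation of $F$.** Take $\mathbf N^\dagger=\mathbf N^{l,u}$, for which $\chi_i=0$ when $i<u$. By (S7), (S8) and Lemma S4(i), the integrand in Lemma S3 satisfies
$$|H_l(u)|\le C\sum_i\mathbb E(\chi_i\mid\mathcal F_{u-})\le C\sum_{k'\in A}\Gamma_{k'l}.$$
The sum of these bounds over $l$ is at most $C$. Lemma S1 shows that very likely $|F-\mathbb EF|\le C\sqrt{Tx}$. For large $C_3$, the first two terms of (S6) thus contribute at most $\zeta$ to $|S_j(A,k,J)|$.

**Step 4: the signal.** Recall that $A\supset\mathcal E_j$. Where $Q=1$, we have $\lambda_j=g$. Where $I>0$, we have $\lambda_j=h\{\nu_j+\omega_{j,k}(v)\}$ for some $v\in J$. So the last term of (S6) vanishes if $k\notin\mathcal E_j$. If $\omega_{j,k}\ge a$ on $J$, or $\omega_{j,k}\le-a$ on $J$, its absolute value is at least $\kappa a\int_0^TI(1-V)dt$.

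Consider a cell $(4n,4n+4]$. Suppose that the $\Pi_l$, $l\in A\cup\mathcal E_k$, have exactly one atom of height at most $B$ there. Suppose also that it belongs to $\Pi_k$, has height at most $\kappa$, and occurs at a time $u\in(4n+2,4n+3]$. These events are independent over cells and have probability at least $\kappa e^{-12sB}$.

On such an event, $\lambda_k(u)=h\{\nu_k(u)\}\ge\kappa$, so node $k$ fires at $u$. We have $Q=1$ on $(u-1,u]$, so $V(u)\le e^{-1}$. On $(u,u+1]$ we have $Q=0$ and $\int I=1$. Therefore
$$\int_u^{u+1}I(1-V)\,dt=\{1-V(u)\}(1-e^{-1})\ge(1-e^{-1})^2.$$
By a binomial tail bound, $\int_0^TI(1-V)dt\ge cT$ except with probability $e^{-cT}$. This is small enough for the union bound, because $T\ge C_3x$.

Now let $\beta(\omega_{j,k})>C_4\zeta$, and choose an interval and a level $a$ that witness this. The interval contains a dyadic $J$ of at least a quarter of its length, so $a|J|^{1/2}>C_4\zeta/2$. For large $C_4$, we have $|J|\ge x/T$, since $a\le B$, and
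$$|S_j(A,k,J)|\ge ca|J|^{1/2}-\zeta>\zeta.$$

**Step 5: selection.** By Steps 3 and 4, $\mathcal E_j$ is accepted, so $\hat{\mathcal E}_j\subset\mathcal E_j$. If a candidate $\mathcal C$ omits a node $k$ with $\beta(\omega_{j,k})>C_4\zeta$, then $A=\mathcal C\cup\mathcal E_j$ rejects it. Every accepted set therefore contains all such $k$. $\square$

### A6 Proof of Theorem 3

We split the edges into rank-one pieces and replace them, one at a time, by correlation between the backgrounds. Call nodes $2,\dots,s+1$ the parents, and let $N^+$ be their superposition. The nodes after $s+1$ have background 1 and play no role. Constants may depend on $\gamma$ and $\phi$.

**Step 1: rank-one pieces.** Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Expand $\phi(t-u)\chi(u)$ in a real Fourier series on $[-3,3]^2$. Multiply each factor by a smooth cutoff that equals one on $[-2,2]$ and is supported in $[-3,3]$. After normalization,
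$$\phi(t-u)\chi(u)=\sum_n\sigma_n^2g_n(t)f_n(u),$$
where $f_n,g_n$ are bounded by one and 1-Lipschitz, and $\sigma_n\ge0$ decays faster than every power of $n$.

Keep the terms $n\le T$ and translate them by $i=0,\dots,T$. This gives at most $2T^2$ pieces, indexed by $a$, with
$$\sup_{t,u\in[0,T]}\Big|\phi(t-u)-\sum_a\sigma_a^2g_a(t)f_a(u)\Big|\le CT^{-2}.\tag{S9}$$
Each piece lives on an interval of length six. At any point, the $\sigma_a$ of the pieces living there sum to at most $C$. Put $\delta_a=c'\delta\sigma_a\le\delta$, with $c'$ a small constant.

**Step 2: moment matching.** Fix an integer $K$ with $\gamma(K+1)\ge12$. Let $\pi_1$ be uniform on $[-1,1]^2$. For $0<\tau\le1$, define a functional on polynomials by
$$\mathcal L(G)=\int e^{\tau\partial_y\partial_z}G(y,z)\,d\pi_1.$$
On polynomials of degree at most $K$, it is represented in $L^2(\pi_1)$ by a polynomial that tends uniformly to one as $\tau\to0$. Fix $\tau$ so that this polynomial is positive. Since $\mathcal L(1)=1$, it is the density of a probability measure $\pi_0$, and
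$$\int y^nz^{n'}d\pi_0=\mathcal L(y^nz^{n'})\quad(n+n'\le K),\qquad|\mathcal L(y^nz^{n'})|\le2^n\,n'!\quad(\text{all }n,n').\tag{S10}$$
The second statement follows by expanding the exponential, whose $r$th term contributes at most $\binom nr n'!$.

**Step 3: the priors.** Given $(y_a,z_a)_a$, give every parent the background $\exp(\sum_a\delta_az_af_a)$. Relative to unit Poisson processes, the parents then have density
$$\frac{\exp(\sum_az_a\xi_a)}{\mathcal Z(z)},\qquad\xi_a=\delta_a\int_0^Tf_a\,(dN^+-s\,du),$$
where $\mathcal Z(z)$ is a normalizing constant. Under hypothesis $i\in\{0,1\}$, draw $(y_a,z_a)_a$ from the law proportional to $\mathcal Z(z)\prod_a\pi_i(dy_a,dz_a)$.

Put $c_1=\tau c'^2$ and $\theta=c_1\delta^2$. Under hypothesis 0, let $\nu_1=1+\sum_a\delta_ay_ag_a$. Under hypothesis 1, subtract the constant $\theta s\int\phi=o(1)$ from this expression and add the edges $\theta\phi$. For small $c'$ and large $T$, part (i) holds.

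Let $\epsilon=T^{-\gamma/4}$ and $\mathcal G=\{\max_a|\xi_a|\le\epsilon\}$. For every $z$, the integral defining $\xi_a$ has mean $O(s\delta)=O(\sqrt s)$ and variance $O(s)$. By Lemma S1, it exceeds $\sqrt s\,T^{\gamma/4}$ in absolute value with probability at most $2\exp(-cT^{\gamma/4})$. Since $\delta\sqrt s\le T^{-\gamma/2}$, we get $\mathbb P_i(\mathcal G)\to1$ for $i=0,1$.

**Step 4: replacement.** Let $P_y$ be the Poisson law with intensity $1+\sum_a\delta_ay_ag_a$. Define two finite measures $\mu_0,\mu_1$ on the observations. Under both, the parents follow the unit Poisson law restricted to $\mathcal G$. Given the parents, node 1 has the respective unnormalized laws
$$\int P_y\,e^{\sum_az_a\xi_a}\prod_a\pi_0(dy_a,dz_a),\qquad\int P_{y+\tau\xi}\,e^{\sum_az_a\xi_a}\prod_a\pi_1(dy_a,dz_a).$$
Pass from $\mu_1$ to $\mu_0$ one index at a time, by removing the shift $\tau\xi_a$ and replacing $\pi_1$ by $\pi_0$. All intensities that occur are $1+O(\delta)$.

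Consider the step at index $a$. Fix the parents, all other coordinates, and a test function of node 1 bounded by one. Let $F(y)=\sum_nF_ny^n$ be its expectation as a function of the $a$th coordinate. If $\Lambda$ is the intensity at $y=0$, the likelihood ratio at events $(t_i)$ is
$$e^{-y\delta_a\int_0^Tg_a}\prod_i\{1+y\delta_ag_a(t_i)/\Lambda(t_i)\}.$$
Taking absolute values of its coefficients and then expectations, we see that $F$ is dominated coefficientwise by $\exp(2\delta_a\|g_a\|_1y)$. Thus $|F_n|\le(12\epsilon)^n/n!$.

Now $e^{\tau\partial_y\partial_z}\{F(y)e^{\xi_az}\}=F(y+\tau\xi_a)e^{\xi_az}$. Expand in monomials; all the series converge absolutely. By (S10), the terms of degree at most $K$ cancel, and
$$\Big|\int F(y+\tau\xi_a)e^{\xi_az}d\pi_1-\int F(y)e^{\xi_az}d\pi_0\Big|\le2\sum_{n+n'>K}\frac{(24\epsilon)^n}{n!}\epsilon^{n'}\le C\epsilon^{K+1}\le CT^{-3}.$$
Since $\int e^{\xi_az}d\pi_1\ge1$, this step changes the current measure in total variation by at most $CT^{-3}$ times its mass. There are at most $2T^2$ steps, so
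$$\|\mu_0-\mu_1\|_{TV}\le CT^{-1}\mu_1(\mathcal G).\tag{S11}$$

**Step 5: conclusion.** The restriction of $\mathbb P_0$ to $\mathcal G$ is a multiple of $\mu_0$. Under hypothesis 1, node 1 is Poisson given the parents and the backgrounds, and
$$\psi_1(t)=1+\sum_a\delta_ay_ag_a(t)+\theta\int_0^T\phi(t-u)(dN^+-s\,du)-\theta s\int_t^\infty\phi.$$
The last term vanishes for $t\ge1$. By (S9), the expected $L^1$ distance between $\psi_1$ and the intensity of $P_{y+\tau\xi}$ is at most $C\theta s\to0$. On $\mathcal G$ the latter intensity lies in $[1/2,3/2]$, so the same bound holds there for $h(\psi_1)$.

The total variation distance between Poisson laws is at most the $L^1$ distance between their intensities. Hence the restriction of $\mathbb P_1$ to $\mathcal G$ is within $o(1)$ of a multiple of $\mu_1$. Both restrictions have mass tending to one, and (S11) proves part (ii). $\square$

### A7 Proof of Corollary 2

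For the upper bound in (i), use splines of order at least $d$ and $m\asymp T^{1/(2d+1)}$. Every model in $\mathcal P$ is linear and satisfies Assumptions 1 and 2(a). Spline approximation gives $R_j^2\le Csm^{-2d}$. Also $D^2\le C(T^{-4\alpha}+x/T)$ and $s\varepsilon\to0$. So Theorem 1 applies with $\eta^2\asymp r_T/s$.

For the lower bounds, it suffices to treat each term separately. The backgrounds of Theorem 3 satisfy $|\nu_j(t)-\nu_j(t')|\le\delta|t-t'|^\alpha$. Taking $\delta=\min(L,1)T^{-\alpha}$ gives two indistinguishable mixtures over $\mathcal P$. Their transfer functions are at squared distance of order $sT^{-4\alpha}$, which gives that term.

For the other terms, set all backgrounds to 1 and let only node 1 have parents, chosen among the other nodes. Take two nonnegative choices of $\omega_1$ with equal total integral, and let $f$ be their difference. Then $\bar X_f(t)=0$ for $1\le t\le T$. Since both intensities are at least one, the Kullback–Leibler divergence is at most
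$$\mathbb E\int_0^TX_f^2\,dt\le(T+2s)\|f\|^2.$$

For $N\ge4n$, there are at least $\exp\{cn\log(N/n)\}$ subsets of $[N]$ of size $n$ whose pairwise symmetric differences have size at least $n/2$ (Massart, 2007, Lemma 4.10). We use this twice, with a small constant $a>0$.

- Place $a\{\log(p/s)/T\}^{1/2}\phi$ on $s$ of the $p-1$ possible edges. The squared separations are of order $a^2s\log(p/s)/T$, and the divergences are at most $Ca^2s\log(p/s)$.
- Fix $s$ parents, and take $m\asymp T^{1/(2d+1)}$ divisible by four. Use a quarter of the $sm$ available bumps $am^{-d}\phi(m\cdot-i)$, $0\le i<m$. The squared separations are of order $a^2sm^{-2d}$, and the divergences are at most $Ca^2sm$.

Both families lie in $\mathcal P$ for large $T$, because $s=o(T^{2/5})$. Fano's inequality completes (i).

For (ii), take $h(y)=\min\{\max(y,0),2\}$. It satisfies Assumption 3 for backgrounds in $[3/4,5/4]$, and the divergence bound above remains valid. Theorem 3 with $s=1$ gives the term $\delta^2$. Fano's inequality over the $p-1$ single-edge networks gives the term $(\log p/T)^{1/2}$. $\square$

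### A8 Proofs of Lemmas S4–S6

**Proof of Lemma S4.** While two processes use the same atoms, the mean density $q_k$ of their disagreements at node $k$ is the mean absolute difference of their intensities. In each case below, the Lipschitz property gives $q\le a+|\omega|*q$, where $|\omega|=(|\omega_{j,k}|)$. Since $p$ is finite and the kernels are bounded, Gronwall's inequality shows that $q$ is bounded on $[0,T]$. Iteration then gives
$$q\le\sum_{n\ge0}|\omega|^{*n}*a.\tag{S12}$$
Here $|\omega|^{*n}$ is supported in $[0,n]$ and has total mass $\Omega^n$.

Comparison with the empty process has $a_k=B$, which bounds $\bar\lambda_k$. For (i), use conditional means and $a_k(t)=|\omega_{k,l}(t-u)|$. For (ii), resample the atoms up to time $t_0$, as in Chen et al. (2017) and CZG. Then $a_k=C1_{[0,t_0]}$, and only terms with $n\ge t-t_0$ contribute.

For (iii), take $a_l^u(t)=B$ for $t\le u$, and $a_l^u(t)=|\nu_l(t)-\nu_l(t-u)|$ for $u<t\le T$. The pointwise bound follows from (S12). Young's inequality gives $\|q_k^u\|_2\le\sum_l\Gamma_{kl}\|a_l^u\|_2$, while
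$$\frac1T\int_1^Tu^{-2}\|a_l^u\|_2^2\,du\le D+\frac{B^2\log T}T.$$
Minkowski's inequality completes the proof. $\square$

**Proof of Lemma S5.** We have
$$\int_1^\infty(1-\cos u\xi)\,u^{-2}\,du\ge c\min(|\xi|,1).$$
For $|\xi|\le1$, substitute $v=u|\xi|$. For $|\xi|\ge1$, use $\int_1^5(1-\cos u\xi)du\ge2$. Plancherel's theorem now gives $\int\min(|\xi|,1)|\hat g(\xi)|^2d\xi\le CT\|g\|_*^2$. Part (i) follows from this and Cauchy–Schwarz.

For (ii) with $1\le u\le T$, the part of $\|g-g(\cdot-u)\|_2^2$ beyond time $T$ is at most $2b^2u$. For $u>T$, the whole expression is at most $4b^2T$. These parts contribute at most $Cb^2x/T$ to $\|g\|_*^2$, and Lemma S4(iii) bounds the rest. The result applies to $\bar\lambda_k$, since $|\bar\lambda_k-\bar\lambda_k(\cdot-u)|\le q_k^u$ on $[0,T]$. For $\nu_j$ and $h(\nu_j)$, use (2) and the same estimate at both ends of $[0,T]$. $\square$

**Proof of Lemma S6.** Dimension-free exponential moments of this kind are known (Leblanc, 2025); we include a short proof. Choose $\theta>1$ with $\theta\rho<1$. Let $a_k$ be a small constant $c$ times the indicator of $r$ of the unit intervals, and let $a_l=0$ for $l\ne k$. Put $\varphi=\sum_{n\ge0}(\theta\mathcal K)^na$, so that $\varphi=a+\theta\mathcal K\varphi$. The row sum condition gives
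$$\sum_l\|\varphi_l\|_\infty\le\frac c{1-\theta\rho},\qquad\sum_l\|\varphi_l\|_1\le\frac{cr}{1-\theta\rho}.$$
For small $c$, we therefore have $e^{\varphi_l}-1\le\theta\varphi_l$. Using $\lambda_l\le B+\sum_{l'}|\omega_{l,l'}|*dN_{l'}$, we get
$$\sum_l\int_0^T\{\varphi_l\,dN_l-(e^{\varphi_l}-1)\lambda_l\,dt\}\ge\int a_k\,dN_k-Cr.$$
The exponential of the left side is the terminal value of a nonnegative local martingale started at one. Hence $\mathbb E\exp(\int a_kdN_k)\le e^{Cr}$, and the case $r=1$ is the first claim.

There are at most $(eT/r)^r$ choices of $r$ intervals. By a union bound, very likely the sum of the $r$ largest counts is at most $C\{r\log(eT/r)+x\}$ for all $r$ and $k$. The $r$th largest count is then at most $C\{\log(eT/r)+x/r\}$. Taking $r=1$ bounds the maximum, and summing cubes gives $C(T+x^3)\le CT$. $\square$
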